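\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{teorema}{Theorem}[section]
\newtheorem{definicion}[teorema]{Definition}
\newtheorem{prop}[teorema]{Proposition}
\newtheorem{lema}[teorema]{Lemma}
\newtheorem{obs}[teorema]{Remark}
\newtheorem{cor}[teorema]{Corollary}
\newtheorem{ejp}[teorema]{Example}

\newcommand{\br}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[An ordinal linkage with a nearly minimax rate]{An ordinal linkage method which recovers the density cluster tree at a nearly minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We introduce $\alpha$-expanding single linkage, $SL^+(\alpha)$, an agglomerative method whose linkage function uses only the Rips complexes of the two blocks being compared. It is not given the size of the sample, a bandwidth or the dimension, and it is invariant under increasing transformations of the distances. One fixed value of $\alpha$ serves for all dimensions up to a given bound. For a $\beta$-H\"older density, $\beta\leq 1$, on a $q$-dimensional normed space or closed Riemannian manifold, we prove that the dendrogram converges to the density cluster tree at the rate $n^{-\beta/(2\beta+q)}\log^3 n$. This is the minimax rate up to the logarithm. The method avoids chaining by merging blocks earlier than single linkage. We also prove that the usual remedy, which is to postpone merges by a local and scale invariant rule, cannot order the merges with an error $o(1/\log n)$.
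\end{abstract}

\maketitle

\begin{footnotesize}
Keywords: Hierarchical clustering, linkage function, chaining effect, Rips complex, cluster tree, minimax rate.

MSC: 62H30, 62G20, 60K35.
\end{footnotesize}

\tableofcontents

\section{Introduction}

A \textit{hierarchical clustering} ($HC$) method assigns a nested family of partitions to every finite metric space. The methods most used in practice, such as single, average and complete linkage ($SL$, $AL$, $CL$), are \textit{linkage-based}. They repeatedly merge the two closest blocks, and closeness is computed from those two blocks alone. For their axiomatic theory see \cite{AB}, \cite{CM} and \cite{KDGT}.

Single linkage suffers from the \textit{chaining effect}: a few points are enough to join two dense regions. Hartigan \cite{H} gave this a statistical meaning. If the data are sampled from a density $f$, then the clusters to be found are the components of the sets $\{f\geq\lambda\}$, which form the \textit{cluster tree} of $f$. He showed that $SL$ does not recover them in dimension two or more, because a chain crosses the valley between two clusters before either of them is complete. Only a fraction of each cluster is recovered; see also Penrose \cite{P}.

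The standard solution, which goes back to Wishart \cite{W}, is to estimate the density first. Chaudhuri, Dasgupta, Kpotufe and von Luxburg \cite{CDKL} proved finite sample bounds for such a procedure. Eldridge, Belkin and Wang \cite{EBW} proved its convergence in the merge distortion metric, and \cite{BNRSW} treats manifolds. Wang, Lu and Rinaldo \cite{WLR} showed that the minimax rate for $\beta$-H\"older densities on $\br^q$ is $(\log n/n)^{\beta/(2\beta+q)}$. These estimators need a bandwidth or a number of neighbours. This is chosen as a function of the sample size $n$ or, as in \cite{Ji} and \cite{S}, from the whole sample. They are not linkage-based.

Mart\'{\i}nez-P\'erez \cite{MP} proposed to obtain sensitivity to density without leaving the linkage setting. The input of his method, $SL(\alpha)$, is the metric and a fixed integer $\alpha$. It postpones the merge of two blocks when the simplices of the Rips complex which join them are small compared with those inside them. Like $SL$ and $CL$, see \cite{Jo}, it is \textit{ordinal}: only the order of the distances matters. He proved that it separates certain configurations of chained blocks.

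This raises the question of how much of the density a method of this kind can see. The restrictions are severe. Merges are irreversible, and the first ones are decided from a handful of points. A block does not know $n$, nor whether some points in its midst belong to other blocks. An ordinal rule cannot even compute the volume of a ball.

We prove that, for H\"older densities, these restrictions cost at most a power of $\log n$. We define an ordinal linkage-based method, $SL^+(\alpha)$, with the following property. For every $Q$, if $\alpha\geq\alpha_0(Q)$, then the dendrogram converges to the cluster tree at the rate
\[ n^{-\beta/(2\beta+q)}\log^3 n \]
for every $\beta\in(0,1]$ and every normed space or closed Riemannian manifold of dimension $q\leq Q$. The same linkage function is used for all $n$, $\beta$ and $q$. Both the shape and the heights of the dendrogram converge. See Theorem \ref{Th: main} and Corollary \ref{Cor: rate}. We know of no earlier linkage function, ordinal or not, for which a polynomial rate has been proved.

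In $SL^+(\alpha)$ no merge takes place later than in $SL$. Dense regions are completed early, while the Rips complex is still too sparse to contain long chains. This change of strategy is necessary. A scale invariant method which only postpones the merges of $SL$, by a local rule, cannot order the merges with an error $o(1/\log n)$. See Theorem \ref{Th: delay}.

Some of our tools are borrowed. Enlarging a window until a test fails is the principle of Lepski's method \cite{Le}, and Efimov, Adamyan and Spokoiny \cite{EAS} grow clusters by testing for gaps. The renormalization in Proposition \ref{Prop: sparse} follows Gou\'er\'e's argument for the Boolean model \cite{G}. The new ingredient is a way to start the growth. A point of unusually high degree may absorb, without evidence, a number of neighbours inversely proportional to the probability of that degree. Such points are too rare to build a chain at any scale, and still frequent enough to start a block in every dense region which can be detected.

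The paper is organized as follows. Sections \ref{S: background} and \ref{S: linkage} fix the notation. Section \ref{S: method} defines $SL^+(\alpha)$ and shows that it is linkage-based. Section \ref{S: count} contains the concentration estimates. Section \ref{S: dense} proves that dense regions are merged, and Section \ref{S: sparse} that sparse regions are not crossed. Section \ref{S: main} deduces the convergence. Section \ref{S: delay} deals with methods which postpone merges, and Section \ref{S: discussion} discusses the limits of the results.

\section{Background and notation}\label{S: background}

A \textit{dendrogram} on a finite set $X$ is a right continuous family $\theta(t)$, $t\geq 0$, of partitions of $X$ into \textit{blocks}. It starts with the singletons, becomes coarser as $t$ grows and ends with $\{X\}$. Its ultrametric $u(x,y)$ is the least $t$ such that $x,y$ are in one block of $\theta(t)$.

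All balls $B(x,r)$ are closed, and $B_Z(x,r)$ denotes a ball of the finite space $Z$. The simplices of the \textit{Rips complex} $F_t(Z)$ are the subsets of $Z$ of diameter at most $t$. We write $\deg_t(x)=\#B_Z(x,t)-1$ for the degree of $x$ in $F_t(Z)$, and call $x$ \textit{isolated} if $\deg_t(x)=0$.

\begin{definicion}
A \textbf{regular space of dimension} $q\geq 1$ is a complete geodesic metric space $(M,d)$ with a Borel measure $\nu$ such that, for some $r_0>0$,
\[ |\nu(B(x,r))-r^q|\leq \frac{r^{q+1}}{2r_0}\qquad \mbox{for all } x\in M,\ r\leq r_0 .\]
\end{definicion}

\begin{ejp}
The space $\br^q$ with any norm is regular, and so is every closed connected Riemannian manifold with its geodesic distance. In both cases $\nu$ is a constant multiple of the volume.
\end{ejp}

Let $f$ be a continuous probability density with respect to $\nu$, and let $X_n$ be a sample of $n$ independent points with density $f$. The cluster tree of $f$ is encoded by the \textit{merge height}
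\[ m_f(x,y)=\sup\{\min_\Gamma f \ | \ \Gamma \mbox{ is a path from } x \mbox{ to } y\}. \]
Given a dendrogram on $X_n$, let $\widetilde m(x,y)$ be the minimum of $f$ on the smallest block containing $x$ and $y$. The \textit{merge distortion} of the dendrogram, see \cite{EBW}, is $\max_{x,y\in X_n}|\widetilde m(x,y)-m_f(x,y)|$.

The dendrogram \textit{separates} $A,A'\subset M$ if $A\cap X_n$ and $A'\cap X_n$ are contained in disjoint blocks (or one of them is empty). A method is \textit{Hartigan consistent} for $f$ if any two components of a set $\{f\geq\lambda\}$, $\lambda>0$, are separated with probability tending to one. As in \cite{WLR}, two connected sets $A,A'$ are \textit{$\delta$-separated} if they lie in different components of $\{f>\lambda-\delta\}$, where $\lambda=\inf_{A\cup A'}f$.

We shall use Mecke's formula, see \cite[Chapter 4]{LP}. For a Poisson process $P$ with intensity measure $\eta$ and a measurable $g\geq0$,
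\[ \EE\sum g(x_1,\dots,x_k;P)=\int \EE\, g(x_1,\dots,x_k;P\cup\{x_1,\dots,x_k\})\,d\eta^k, \]
where the sum runs over $k$-tuples of distinct points of $P$. Also, a Poisson variable $N$ of mean $\mu$ satisfies $\PP(N<\mu/2)\leq e^{-\mu/8}$, $\PP(N\geq j)\leq \mu^j/j!$ and, for $s\geq 8\mu$, $\PP(N\geq s)\leq e^{-s}$.

\section{Linkage-based methods}\label{S: linkage}

A \textit{linkage function} assigns to two disjoint blocks a value $\ell(A,B)$ which depends only on the metric space $A\cup B$ and on its partition $\{A,B\}$. We let the values be pairs of real numbers, in lexicographic order. The first coordinate is the \textit{height}, and the second one only breaks ties.

The associated algorithm starts with the singletons. At each step it merges the pairs of blocks on which $\ell$ is minimal. We define $\theta(t)$ as the first partition in this sequence in which all pairs of blocks have height greater than $t$. Thus, if the height decreases after a merge, the next merge is recorded at the greatest height reached so far.

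\begin{definicion}
A method is \textbf{linkage-based} if it arises in this way. It is \textbf{ordinal} if replacing $d$ by $\varphi\circ d$ replaces $u$ by $\varphi\circ u$, for every strictly increasing $\varphi$ with $\varphi(0)=0$. It is \textbf{scale invariant} if this holds for linear $\varphi$.
\end{definicion}

\section{$\alpha$-expanding single linkage: $SL^+(\alpha)$}\label{S: method}

Fix an integer $\alpha\geq2$, a finite metric space $Z$ and $t\geq0$. The \textit{score} of $Y\subset Z$ is
\[ S_t(Y)=e^{-1/\alpha}\,\#Y-\#\{y\in Y \ | \ \deg_t(y)=0\}. \]
The \textit{budget} of a point $x$ of degree $j\geq1$ is $b_t(x)=j!\,\alpha^{j-1}$. An isolated point has budget $0$. Let $\Lambda(k)=\alpha\log(2k)$.

\begin{definicion}\label{Def: expanding}
Let $V=B_Z(x,r)$ and $k=\#V$. This ball, with centre $x$, is \textbf{$t$-expanding} if
\begin{itemize}
\item[i)] $S_t(Y)\geq-\Lambda(k)\sqrt{\#Y}$ for every $Y=V\cap B_Z(w,s)$ with $w\in V$ and $s\geq0$, and
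\item[ii)] $k\leq b_t(x)$ or $S_t(V)\geq\Lambda(k)\sqrt k$.
\end{itemize}
The \textbf{reach} $\rho_t(x)$ is the least $r\geq t$ such that $B_Z(x,r)$ is not $t$-expanding, or $\infty$ if there is none.
\end{definicion}

\begin{definicion}
The blocks of $SL^+(\alpha)$ at time $t$ are the connected components of the graph which joins each $x$ to all the points of $B_Z(x,\rho_t(x))$.
\end{definicion}

Let us explain the conditions. In a random sample, the score tends to be positive where the mean degree in $F_t$ exceeds $1/\alpha$, and negative where it is smaller. Each point absorbs its neighbours in order of distance. By $i)$, it stops as soon as some part of what it has absorbed is significantly sparse. By $ii)$, it goes beyond its budget only while the whole ball is significantly dense.

\begin{obs}\label{Obs: basic}
Scores and budgets are nondecreasing in $t$, and hence so is $\rho_t(x)$. If $x$ is isolated, then $ii)$ fails for $B_Z(x,t)=\{x\}$, so $\rho_t(x)=t$ and $x$ absorbs no other point. The relation $d(x,y)\leq\rho_t(x)$ says that all the balls $B_Z(x,r)$ with $t\leq r<d(x,y)$ are $t$-expanding. This depends only on the order of the distances and on which of them are at most $t$. Therefore, $SL^+(\alpha)$ yields a dendrogram, it is ordinal, and $u\leq u_{SL}$. Only polynomially many times and balls have to be examined.
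\end{obs}

For $x\neq y$, let $\tau_Z(x,y)$ be the least $t$ such that $d(x,y)\leq\rho_t(x)$ in the space $Z$. Then $\tau_Z(x,y)\leq d(x,y)$. Let
\[ \ell^+(A,B)=\min\big\{\big(\tau_{A\cup B}(x,y),\,d(x,y)\big) \ | \ (x,y)\in (A\times B)\cup(B\times A)\big\}. \]
Balls and degrees in $A\cup B$ may differ from those in the whole space. The next result shows that this never affects a merge which is actually carried out.

\begin{prop}\label{Prop: linkage}
$SL^+(\alpha)$ is the linkage-based method defined by $\ell^+$.
\end{prop}

\begin{proof}
Consider any step of the algorithm on a space $X$. Let the minimal value of $\ell^+$ be $(s,r)=(\tau_{A\cup B}(x,y),d(x,y))$, with $x\in A$ and $y\in B$. We claim that $\tau_X(x,y)\leq s$.

This is clear if $r=s$, so let $r>s$. Two points in different blocks at distance $s'\leq s$ would give a value at most $(s',s')<(s,r)$. Hence no edge of $F_s(X)$ joins two blocks, and $\deg_s$ is the same in $X$ and in any union of blocks. Let $y'$ be a point of $X\setminus A$ nearest to $x$, and let $B'$ be its block. The balls with centre $x$ and radius less than $d(x,y')$ are contained in $A$. So they are the same in $X$, $A\cup B$ and $A\cup B'$, and those of radius at least $s$ are $s$-expanding in the three spaces. Thus $\ell^+(A,B')\leq(s,d(x,y'))$. By minimality $d(x,y')=r$, and the claim follows.

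Conversely, suppose that $\tau_X(x,y)\leq t$ for some $x,y$ in different blocks. We claim that some pair of blocks has height at most $t$. This is clear if an edge of $F_t(X)$ joins two blocks. Otherwise, let $A$ be the block of $x$ and define $y'$, $B'$ as above. Since $d(x,y')\leq d(x,y)$, the same argument gives $\tau_{A\cup B'}(x,y')\leq t$.

By the first claim, the partition $\theta(t)$ of the algorithm refines that of $SL^+(\alpha)$ at time $t$. By the second one, they are equal.
\end{proof}

\section{Counting isolated points}\label{S: count}

In Sections \ref{S: count}--\ref{S: sparse}, $M$ is a regular space of dimension $q\leq Q$, and the data set is a Poisson process $P$ with intensity $\eta=nf\nu$. The letters $c,C$ denote positive constants which depend only on $Q$ and may change from line to line. In particular, \emph{they do not depend on $\alpha$}. At scales below $r_0$, a comparison of volumes shows that a maximal $r$-separated subset of a ball of radius $Lr$, $L\geq1$, has between $cL^q$ and $CL^q$ points. We use this without further mention.

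Fix $\gamma>0$. We consider a time $t>0$, a radius $\sigma\leq r_0/10$ and $\varepsilon\in(0,1]$, and we write
\[ h(z)=\eta(B(z,t)),\qquad v(r)=\frac1\alpha\Big(\frac rt\Big)^q,\qquad R=\frac{\sigma}{\log^3n}. \]
We assume throughout that $n$ is large and that
\begin{equation}\label{Eq: standing}
v(R)\geq n^\gamma,\qquad \varepsilon^2v(R)\geq(\log n)^{5/2}.
\end{equation}
In particular, $R/t\to\infty$. An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. Here the constant may depend on $a,\alpha,\gamma$ and $M$, but on nothing else.

\begin{definicion}
A point $o\in M$ is \textbf{dense} at time $t$ if $1+\varepsilon\leq\alpha h\leq2$ on $B(o,3\sigma)$. It is \textbf{sparse} if $\frac12\leq\alpha h\leq1-\varepsilon$ on $B(o,3\sigma)$.
\end{definicion}

Let $o$ be dense or sparse. If $r\geq t$ and $d(o,z)+r+t\leq3\sigma$, then
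\begin{equation}\label{Eq: volume}
c\,v(r)\leq\eta(B(z,r))\leq C\,v(r).
\end{equation}
Indeed, by Fubini's theorem, $\int_{B(z,r+t)}h\,d\nu\geq\frac12t^q\eta(B(z,r))$ and $\int_{B(z,r-t)}h\,d\nu\leq2t^q\eta(B(z,r))$. This gives the upper bound, and the lower bound for $r\geq2t$. For $r<2t$, use $\eta(B(z,r))\geq h(z)$.

\begin{lema}\label{Lemma: concentration}
Let $U\subset B(o,3\sigma)$ be a Borel set, let $G\subset M$ be a fixed set of at most four points, and let $p\in[0,1]$, $a>0$. Let $N$ be the number of points of $P\cup G$ in $U$, and let $I$ be the number of them which are isolated in $F_t(P\cup G)$.
\begin{itemize}
\item[a)] If $e^{-h}\leq p$ on $U$, then $\PP(I>pN+a\sqrt N)\leq Ce^{-ca^2}$.
\item[b)] If $e^{-h}\geq p$ on $U$, then $\PP(I<pN-a\sqrt N)\leq Ce^{-ca^2}$.
\end{itemize}
\end{lema}

\begin{proof}
Let $T=I-pN$ in case $a)$ and $T=pN-I$ in case $b)$. We must bound $\PP(T>a\sqrt N)$. A ball of radius $t$ contains at most $C$ isolated points, so adding a point changes $T$ by at most $C$. The statement is trivial for bounded $a$. Hence, replacing $a$ by $a/2$, we may assume that $G=\emptyset$. By Mecke's formula $\EE I=\int_Ue^{-h}d\eta$, so $\EE T\leq0$.

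Take a maximal $t/2$-separated set $\{z_i\}$ in $U$ and partition $U$ into \textit{cells} $U_i\subset B(z_i,t/2)$. Colour the cells with $C$ colours so that centres of the same colour are more than $3t$ apart. The contribution $T_i$ of $U_i$ to $T$ depends only on $P\cap B(z_i,3t/2)$, so the $T_i$ of one colour are independent. Also, $|T_i|\leq N_i:=\#(P\cap U_i)$ and $\eta(U_i)\leq h(z_i)\leq1$. Therefore, for $0\leq s\leq1$,
\[ \EE e^{sT_i}\leq1+s\,\EE T_i+s^2\,\EE(N_i^2e^{N_i})\leq\exp\big(s\,\EE T_i+Cs^2\eta(U_i)\big). \]
Let $\mu=\eta(U)$. H\"older's inequality over the colours gives $\EE e^{sT}\leq e^{Cs^2\mu}$ for $0\leq s\leq c$.

Since $T\leq N$, the event $T>a\sqrt N$ implies $N>a^2$. If $\mu\leq a^2/8$, this has probability at most $e^{-a^2}$. If $\mu>a^2/8$, then $\PP(N<\mu/2)\leq e^{-a^2/64}$. In this case, Markov's inequality, with $s$ a small multiple of $a/\sqrt\mu$, also gives $\PP(T>a\sqrt{\mu/2})\leq e^{-ca^2}$.
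\end{proof}

\begin{lema}\label{Lemma: uniform}
There are constants $c_1,C_1$ such that the following holds w.o.p.
\begin{itemize}
\item[a)] $\#P\leq2n$, and $c_1v(R)\leq\#(P\cap B(z,R))\leq C_1v(R)$ for all $z\in B(o,2\sigma)$.
\item[b)] Let $Y=P\cap B(x,r)\cap B(w,s)$ with $x,w\in P$ and $B(x,r)\subset B(o,3\sigma)$. Then
\[ \pm S_t(Y)\geq\frac{\varepsilon}{3\alpha}\#Y-(\log n)^{3/4}\sqrt{\#Y}, \]
where the sign is $+$ if $o$ is dense and $-$ if $o$ is sparse.
\item[c)] If, moreover, $\#Y\geq c_1v(R)$, then $\pm S_t(Y)>\Lambda(2n)\sqrt{\#Y}$.
\end{itemize}
\end{lema}

\begin{proof}
Part $a)$ follows from the Poisson tail bounds. Apply them to $\#P$ and, using (\ref{Eq: volume}), to the balls of radii $R/2$ and $2R$ centred in a maximal $R/2$-separated subset of $B(o,2\sigma)$.

In $b)$ we may decrease the radii so that $r=d(x,y)$ and $s=d(w,z)$ with $y,z\in P$. Apply Lemma \ref{Lemma: concentration} with $G=\{x,y,w,z\}$, $p=e^{-(1\pm\varepsilon)/\alpha}$ and $a=(\log n)^{3/4}$, and notice that $|p-e^{-1/\alpha}|\geq\varepsilon/(3\alpha)$. By Mecke's formula, the expected number of quadruples for which the inequality fails is at most $Cn^4e^{-c(\log n)^{3/2}}$.

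Finally, in $c)$ we have $\varepsilon\sqrt{\#Y}\geq c(\log n)^{5/4}$ by (\ref{Eq: standing}), while $\Lambda(2n)=\alpha\log(4n)$.
\end{proof}

\section{Merging properties of $SL^+(\alpha)$}\label{S: dense}

Near a dense point, the balls of radius at least $R$ are expanding by Lemma \ref{Lemma: uniform}. What remains is to find a point which gets as far as radius $R$ on its budget.

\begin{prop}\label{Prop: dense}
If $o$ is dense at time $t$, then w.o.p. $P\cap B(o,\sigma/2)$ is contained in one block of $\theta(t)$.
\end{prop}

\begin{proof}
Let $j$ be the least positive integer with $j!\,\alpha^{j-1}\geq C_1v(R)$. By (\ref{Eq: standing}) and (\ref{Eq: volume}), $n^\gamma\leq v(R)\leq Cn$. Hence $j\to\infty$ and $j=O(\log n/\log\log n)$. By minimality,
\begin{equation}\label{Eq: j}
j!\,\alpha^j\leq C_1\alpha^2j\,v(R).
\end{equation}
Call $x\in P$ a \textit{seed} if $\deg_t(x)=j$ and $B_P(x,r)$ satisfies condition $i)$ for all $r\in[t,R]$.

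Suppose that the conclusions of Lemma \ref{Lemma: uniform} hold and that $x\in B(o,\sigma/2)$ is a seed. Let $k=\#B_P(x,r)$. If $t\leq r\leq R$, then $k\leq b_t(x)$ by $a)$, so the ball is expanding. If $R\leq r\leq\sigma$, then $k\geq c_1n^\gamma$ and so $\Lambda(k)\geq(\log n)^{3/4}$. In this case $i)$ follows from $b)$, and $ii)$ follows from $c)$. Thus $\rho_t(x)\geq\sigma$, and $x$ is joined to every point of $P\cap B(o,\sigma/2)$. So it suffices to find a seed in $B(o,\sigma/2)$.

\textit{Step 1. For a fixed $x\in B(o,\sigma/2)$, given that $\#(P\cap B(x,t))=j$, the point $x$ is a seed of $P\cup\{x\}$ with probability at least $1/2$.}

Condition also on the positions of these $j$ points, and let $J$ consist of them and $x$. The rest of the process is distributed as $P$ conditioned to avoid $B(x,t)$, which is an event of probability at least $e^{-1}$. Hence it suffices to show that, in $P\cup J$ with $P$ unconditioned, $i)$ fails for some $r\in[t,R]$ with probability $o(1)$.

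All these balls have more than $j$ points. For $K=j,2j,4j,\dots$, consider those with $K\leq k<2K$. By (\ref{Eq: volume}) there is $r_K\leq R$ such that $\eta(B(x,r_K))\leq CK$ and either $r_K=R$ or $\eta(B(x,r_K))\geq8K$. So, except with probability $e^{-K}$, the balls considered have radius at most $r_K$. Then every set $Y$ in condition $i)$ is the trace of $B(x,d(x,y))\cap B(w,d(w,z))$ for three points $y,w,z$ of $(P\cup J)\cap B(x,r_K)$.

If $Y$ violates $i)$, then, in the notation of Lemma \ref{Lemma: concentration}, $I>e^{-1/\alpha}N+\Lambda(K)\sqrt N$. No point of $J$ is isolated. Deleting $J$ therefore does not decrease $I$ and does not increase $N$, so the inequality persists. By Mecke's formula and Lemma \ref{Lemma: concentration} $a)$, the probability that $i)$ fails is at most
\[ \sum_K\Big(e^{-K}+CK^3e^{-c\Lambda(K)^2}\Big). \]
This tends to $0$ as $j\to\infty$.

\textit{Step 2. For $z\in B(o,\sigma/4)$, the ball $B(z,R)$ contains a seed with probability at least $c/(\alpha j)^2$.}

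Partition $B(z,R)$ into coloured cells as in Lemma \ref{Lemma: concentration}. Keep the cells of one colour, chosen so that their total $\eta$-measure is at least $c\,v(R)$. Let $\mu$ be the expected number of points of degree $j$ in them. Since $1/\alpha\leq h\leq1$, Mecke's formula and (\ref{Eq: j}) give
\[ \mu\geq \frac{c\,v(R)}{j!\,\alpha^j}\geq\frac c{\alpha^2j}. \]
Let $W$ be the number of these cells which contain a seed. A cell has diameter at most $t$, so it contains at most $j+1$ seeds. By Step 1, $\EE W\geq\mu/(2j+2)$. The events that a cell contains a point of degree $j$ are independent for the cells kept, so $\EE W^2\leq\EE W+\mu^2$. Hence
\[ \PP(W>0)\geq\frac{(\EE W)^2}{\EE W+\mu^2}\geq\Big(\frac{2j+2}\mu+(2j+2)^2\Big)^{-1}\geq\frac c{(\alpha j)^2}. \]

\textit{Step 3.} The event of Step 2 depends only on $P\cap B(z,3R)$. The ball $B(o,\sigma/4)$ contains $c(\sigma/R)^q\geq c\log^3n$ points which are $7R$-separated, and the corresponding events are independent. So $B(o,\sigma/2)$ contains a seed except with probability $\exp(-c\log^3n/(\alpha j)^2)$. Since $j=o(\log n)$, it contains a seed w.o.p.
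\end{proof}

\section{Unchaining properties of $SL^+(\alpha)$}\label{S: sparse}

For a point $x\in P$ which is not isolated, let us call the ball $B(x,\rho_t(x))$ of $M$ the \textit{grain} of $x$. Let $O_t$ be the union of the grains. By Remark \ref{Obs: basic}, $O_t$ grows with $t$. Balls of a geodesic space are path connected, so every block of $\theta(t)$ with more than one point lies in a path component of $O_t$.

\begin{prop}\label{Prop: sparse}
There is $\alpha_0=\alpha_0(Q)$ with the following property. If $\alpha\geq\alpha_0$ and $o$ is sparse at time $t$, then w.o.p. no path in $O_t$ joins $B(o,R)$ to a point at distance $\sigma$ from $o$.
\end{prop}

\begin{proof}
\textit{Step 1. W.o.p., every grain which meets $B(o,\sigma)$ has radius at most $3R$.}

Assume the conclusions of Lemma \ref{Lemma: uniform}. Suppose that $\rho_t(x)>3R$ and that the grain of $x$ contains $z\in B(o,\sigma)$. On a geodesic from $x$ to $z$, take $z'$ with $d(x,z')=\max\{0,d(x,z)-3R\}$. Then $d(z,z')\leq3R$. By $a)$, there is $w\in P\cap B(z',R)$, and $Y=B_P(w,R)$ has at least $c_1v(R)$ points.

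The radius $r=d(x,z')+2R$ satisfies $t\leq r<\rho_t(x)$, so $B_P(x,r)$ is expanding. This ball contains $Y$, and therefore $S_t(Y)\geq-\Lambda(2n)\sqrt{\#Y}$. This contradicts $c)$.

\textit{Step 2. For a fixed $x\in B(o,2\sigma)$ and $t\leq r\leq3R$, the reach of $x$ in $P\cup\{x\}$ satisfies}
\begin{equation}\label{Eq: tail}
\PP(\rho_t(x)>r)\leq\frac{C}{\sqrt\alpha\;v(r)}.
\end{equation}

Let $\mu=\eta(B(x,r))$. Let $V$ be the ball of $P\cup\{x\}$ with centre $x$ and radius $r$, and let $k=\#V$. If $\rho_t(x)>r$, then $x$ is not isolated and $V$ satisfies $ii)$. So one of the following three events occurs.

\begin{itemize}
\item $x$ is not isolated and $k<\mu/2$. The probability of this is at most $\min\{1/\alpha,e^{-\mu/8}\}\leq\alpha^{-1/2}e^{-\mu/16}\leq C/(\sqrt\alpha\,\mu)$.
\item $b_t(x)\geq\mu/2$. Let $j\geq1$ be the least integer with $j!\,\alpha^{j-1}\geq\mu/2$. Since $h(x)\leq1/\alpha$, the probability is $\PP(\deg_t(x)\geq j)\leq1/(j!\,\alpha^j)\leq2/(\alpha\mu)$.
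\item $S_t(V)\geq\alpha L\sqrt k$, where $L=\log\max\{2,\mu\}$. By Lemma \ref{Lemma: concentration} $b)$ with $p=e^{-1/\alpha}$, the probability is at most $Ce^{-c\alpha^2L^2}$. If $\alpha_0$ is large, this is at most $C/(\alpha\mu)$.
\end{itemize}
Now (\ref{Eq: tail}) follows from (\ref{Eq: volume}).

\textit{Step 3. Renormalization.} For $t\leq r\leq3R$, let $O^r$ be the union of the balls $B(x,\min\{\rho_t(x),r\})$ over the points $x\in P$ which are not isolated. Let $E(z,r)$ be the event that a path in $O^r\cap B(z,2r)$ joins $B(z,r)$ to a point at distance $2r$ from $z$. Since $\min\{\rho_t(x),r\}$ is determined by $P\cap B(x,r+t)$, this event depends only on $P\cap B(z,5r)$. Let
\[ \pi(r)=\sup\{\PP(E(z,r)) \ | \ z\in B(o,2\sigma-10r)\}. \]
If $r\leq20t$, then $\pi(r)\leq C/\alpha$ by (\ref{Eq: volume}), because $E(z,r)$ requires a point of $P$ in $B(z,3r)$.

Now let $t\leq r$ and $20r\leq3R$, and suppose that $E(z,20r)$ occurs for some $z\in B(o,2\sigma-200r)$. By Mecke's formula, (\ref{Eq: volume}) and (\ref{Eq: tail}), the probability that some $x\in P\cap B(z,60r)$ has $\rho_t(x)>r$ is at most $C/\sqrt\alpha$. If there is no such $x$, then the path given by $E(z,20r)$ lies in $O^r$. Its endpoints are at least $20r$ apart. They are within $r$ of two points $z_1,z_2$ of a fixed maximal $r$-separated subset of $B(z,40r)$. Then $E(z_1,r)$ and $E(z_2,r)$ both occur, and these events are independent because $d(z_1,z_2)\geq18r$. There are at most $C$ choices for $z_1,z_2$. Hence, for a constant $C_2$ which we may take large enough to cover the case $r\leq 20t$ as well,
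\[ \pi(20r)\leq C_2\,\pi(r)^2+C_2/\sqrt\alpha. \]
If $\sqrt\alpha\geq4C_2^2$, induction gives $\pi(r)\leq2C_2/\sqrt\alpha$ for all $r\in[t,3R]$.

\textit{Step 4. Counting paths.} Let $r=3R$. Take a maximal $r$-separated subset of $B(o,\sigma)$ and join two of its points when their distance is at most $2r$. The degrees of this graph are at most $C$.

Suppose that a path $\Gamma$ as in the statement exists. We may assume that $\Gamma\subset B(o,\sigma)$, and then $\Gamma\subset O^r$ on the event of Step 1. The vertices within distance $r$ of $\Gamma$ span a connected subgraph, and $E(z,r)$ occurs at each of them. This subgraph contains a self-avoiding path with $L=\lfloor\sigma/(3r)\rfloor$ vertices which starts in $B(o,2r)$. The whole graph has at most $C^L$ such paths. Each of them contains $cL$ vertices which are more than $10r$ apart, and the events $E(z,r)$ at these vertices are independent. Thus the probability is at most $C^L(2C_2/\sqrt\alpha)^{cL}$. If $\alpha_0$ is large, this is at most $e^{-L}$, and $L\geq c\log^3n$.
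\end{proof}

\begin{obs}
The proof uses nothing about the data outside $B(o,3\sigma)$ except their number. However dense the neighbouring clusters are, they cannot be chained through a sparse point.
\end{obs}

\section{Convergence to the cluster tree}\label{S: main}

We return to the sample $X_n$. Let $\theta$ and $u$ be the output of $SL^+(\alpha)$ on it. Levels of the density and heights of the dendrogram correspond through
\[ t_\lambda=(\alpha n\lambda)^{-1/q},\qquad \widehat m(x,y)=\frac1{\alpha\,n\,u(x,y)^q}. \]
This is only a relabelling of the heights, and it plays no part in the algorithm.

\begin{teorema}\label{Th: main}
Let $M$ be a regular space of dimension $q\leq Q$, let $\alpha\geq\alpha_0(Q)$ and let $L,\gamma>0$. Let $\sigma=\sigma_n\to0$ and $\delta=\delta_n$ satisfy, for large $n$,
\[ \sigma\leq\delta\leq1,\qquad n\delta^2\sigma^q\geq(\log n)^{3q+3},\qquad n\delta\sigma^q\geq n^{2\gamma}. \]
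Then, for all large $n$, and for every continuous density $f\leq L$ such that $|f(z)-f(z')|\leq\delta/4$ whenever $d(z,z')\leq4\sigma$, the following hold with probability at least $1-n^{-2}$.
\begin{itemize}
\item[a)] $|\widehat m(x,y)-m_f(x,y)|\leq6\delta$ for all $x,y\in X_n$ with $d(x,y)>2\sigma$ and $f(x)\geq4\delta$.
\item[b)] The merge distortion is at most $10\delta$.
\item[c)] The dendrogram separates all pairs of $10\delta$-separated connected sets.
\end{itemize}
\end{teorema}

\begin{proof}
Let $R=\sigma/\log^3n$, and let $\mathcal N$ be a maximal $R$-separated subset of $\{f\geq4\delta\}$. The balls of radius $R/3$ centred in $\mathcal N$ are disjoint, and each has probability at least $c\delta R^q\geq1/n$. So $\#\mathcal N\leq n$.

Fix $o\in\mathcal N$ and let $\lambda=f(o)\pm\delta$, $t=t_\lambda$ and $\varepsilon=\delta/(2\lambda)\leq1/6$. Then $v(R)=n\lambda R^q\geq3n\delta R^q$ and $\varepsilon^2v(R)\geq n\delta^2R^q/(4L+4)$, so (\ref{Eq: standing}) holds for large $n$. In particular, $t\leq R=o(\delta)$. For $z\in B(o,3\sigma)$, the number
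\[ \lambda\,\alpha h(z)=t^{-q}\int_{B(z,t)}f\,d\nu \]
differs from $f(o)$ by at most $\delta/4+Lt/(2r_0)\leq\delta/2$. Therefore $o$ is dense at time $t_{f(o)-\delta}$ and sparse at time $t_{f(o)+\delta}$.

The sample $X_n$ is distributed as $P$ conditioned on $\#P=n$, an event of probability at least $c/\sqrt n$. Hence, with probability at least $1-n^{-2}$, the conclusions of Lemma \ref{Lemma: uniform} $a)$ and of Propositions \ref{Prop: dense} and \ref{Prop: sparse} hold for $X_n$ at every $o\in\mathcal N$, at these times. We work on this event. In particular, every point of $\{f\geq4\delta\}$ is within $R$ of $X_n$.

\textit{Claim 1. If $\lambda\geq2\delta$ and $m_f(x,y)>\lambda+2\delta$, then $u(x,y)\leq t_\lambda$.}

Some path joins $x$ to $y$ in $\{f>\lambda+2\delta\}$. So there are $o_1,\dots,o_k\in\mathcal N$, all within $R$ of this path, with $x\in B(o_1,R)$, $y\in B(o_k,R)$ and $d(o_i,o_{i+1})\leq2R$. Since $f(o_i)-\delta\geq\lambda$, each set $X_n\cap B(o_i,\sigma/2)$ lies in one block of $\theta(t_\lambda)$. Consecutive sets share the points of $X_n\cap B(o_i,R)\neq\emptyset$.

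\textit{Claim 2. If $\lambda\geq6\delta$, then a block of $\theta(t_\lambda)$ of diameter greater than $2\sigma$ lies either in $\{f<4\delta\}$ or in one path component of $\{f>\lambda-2\delta\}$.}

Let $\Gamma$ be the path component of $O_{t_\lambda}$ which contains the block. Suppose that $4\delta\leq f(z)\leq\lambda-2\delta$ for some $z\in\Gamma$, and take $o\in\mathcal N$ within $R$ of $z$. Then $f(o)+\delta\leq\lambda$, so $\Gamma\subset O_{t_{f(o)+\delta}}$. By Proposition \ref{Prop: sparse}, $\Gamma\subset B(o,\sigma)$, which is impossible. Hence the interval $f(\Gamma)$ does not meet $[4\delta,\lambda-2\delta]$, and the claim follows.

Let us write $m=m_f(x,y)$. Notice that if $d(x,y)\leq2\sigma$, then $m\geq f(x)-\delta/4$, as a geodesic from $x$ to $y$ shows.

$a)$ If $m>4\delta$, then $\widehat m\geq m-2\delta$ by Claim 1. Otherwise $\widehat m\geq0\geq m-4\delta$. If $\widehat m\geq6\delta$, then Claim 2 with $\lambda=\widehat m$ gives $m\geq\widehat m-2\delta$. Otherwise $m\geq0\geq\widehat m-6\delta$.

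$b)$ To bound $\widetilde m$ from below we may assume that $m>9\delta$. By Claim 1, $x$ and $y$ lie in one block of $\theta(t_{m-3\delta})$. If its diameter exceeds $2\sigma$, then $f>m-5\delta$ on it by Claim 2. Otherwise $f\geq f(x)-\delta/4\geq m-\delta/4$ on it. So $\widetilde m\geq m-5\delta$.

To bound $\widetilde m$ from above we may assume that $f(x)>m+10\delta$, since $\widetilde m\leq f(x)$. Then $d(x,y)>2\sigma$, and $\widehat m(x,y)\leq m+6\delta$ by $a)$. Follow a path from $x$ to $y$ up to its first point $z$ with $f(z)=m+9\delta$, and take $x'\in X_n\cap B(z,R)$. Then $m_f(x,x')>m+8\delta$. By Claim 1, $u(x,x')\leq t_{m+6\delta}\leq u(x,y)$. Thus $x'$ belongs to the smallest block containing $x$ and $y$, and $\widetilde m\leq f(x')\leq m+10\delta$.

$c)$ Let $A,A'$ be $10\delta$-separated and let $\lambda=\inf_{A\cup A'}f$. Since $M$ is connected, $\lambda\geq10\delta$. Each of $A$, $A'$ lies in a path component of the open set $\{f>\lambda-\delta\}$. By Claim 1, each of $A\cap X_n$, $A'\cap X_n$ lies in a block of $\theta(t_{\lambda-3\delta})$. For sample points $x\in A$ and $y\in A'$ we have $m\leq\lambda-10\delta$. So $d(x,y)>2\sigma$, and $\widehat m\leq\lambda-4\delta$ by $a)$. Hence the two blocks are different.
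\end{proof}

\begin{cor}\label{Cor: rate}
Let $M$ and $\alpha$ be as above, and let $\beta\in(0,1]$, $L>0$. For all large $n$, and all densities with $f\leq L$ and $|f(z)-f(z')|\leq L\,d(z,z')^\beta$, the conclusions of Theorem \ref{Th: main} hold with
\[ \sigma_n=\Big(\frac{(\log n)^{3q+3}}n\Big)^{\frac1{2\beta+q}},\qquad \delta_n=(1+16L)\,\sigma_n^\beta\leq(1+16L)\,n^{-\frac\beta{2\beta+q}}\log^3n. \]
\end{cor}

\begin{proof}
We have $L(4\sigma)^\beta\leq\delta/4$, $n\delta^2\sigma^q\geq(\log n)^{3q+3}$ and $n\delta\sigma^q\geq\sigma^{-\beta}$, and $\sigma^{-\beta}$ grows like a power of $n$. The last inequality in the statement holds because $(3q+3)\beta\leq3(2\beta+q)$.
\end{proof}

\begin{obs}
Property $c)$ is the notion of consistency of \cite{WLR}. It is shown there that on $\br^q$ no estimator has this property, uniformly over the H\"older class, with $\delta_n=o((\log n/n)^{\beta/(2\beta+q)})$. This applies also to estimators which know $n$, $\beta$, $q$ and the coordinates of the points. So the power of $n$ in Corollary \ref{Cor: rate} is optimal.
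\end{obs}

\begin{cor}
Let $M$ and $\alpha$ be as above. Then $SL^+(\alpha)$ is Hartigan consistent for every uniformly continuous density on $M$.
\end{cor}

\begin{proof}
Uniform continuity and integrability imply that the sets $\{f\geq\lambda\}$, $\lambda>0$, are totally bounded. So they are compact and $f$ is bounded. A decreasing intersection of compact connected sets is connected. Therefore two components of $\{f\geq\lambda\}$ lie in different components of $\{f\geq\lambda-10\delta\}$ for some small $\delta>0$. Apply Theorem \ref{Th: main} $c)$ with this $\delta$ and $\sigma_n=n^{-1/(2q)}$.
\end{proof}

\section{Methods which postpone merges}\label{S: delay}

The unchaining conditions of \cite{MP} and \cite{MP2} forbid some of the merges which $SL$ would make, and they do so by looking at the blocks involved. The next definition retains only a weak consequence of this.

\begin{definicion}
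A $HC$ method is \textbf{postponing} if $\theta_X(t)=\theta_{X_1}(t)\cup\theta_{X_2}(t)$ whenever $X=X_1\cup X_2$ and $d(X_1,X_2)>t$.
\end{definicion}

\begin{ejp}
Every linkage-based method in which the height of $\ell(A,B)$ is at least $d(A,B)$ is postponing. This includes $SL$, $AL$ and $CL$. The method $SL(\alpha)$ is postponing as well, if its merging step is repeated at each time until the partition does not change.
\end{ejp}

The following notion does not depend on how heights are translated into levels of the density.

\begin{definicion}
A method \textbf{orders the merges with error $\delta_n$} in Euclidean space $\br^q$ if the following holds with probability tending to one, uniformly over all $1$-Lipschitz densities $f$. For all $x,y,x',y'\in X_n$ with $d(x,y)\geq1$ and $d(x',y')\geq1$,
\[ m_f(x,y)\geq m_f(x',y')+\delta_n\geq2\delta_n\quad\Longrightarrow\quad u(x,y)<u(x',y'). \]
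\end{definicion}

By Corollary \ref{Cor: rate}, $SL^+(\alpha)$ orders the merges with error $O(n^{-1/(q+2)}\log^3n)$ if $\alpha\geq\alpha_0(q)$.

\begin{teorema}\label{Th: delay}
No scale invariant postponing method orders the merges in $\br^q$ with error $\delta_n=o(1/\log n)$.
\end{teorema}

\begin{proof}
Fix a compactly supported $1$-Lipschitz density $g$ which equals its maximum $g_0$ on a ball $D$ of radius $10$. Let $P_N$ be a Poisson process with intensity $Ng\nu$. Apply the method to $P_N$, and let $H_N$ be the maximum of $u(x,y)$ over $x,y\in P_N\cap D$ with $d(x,y)\geq1$, or $0$ if there is no such pair. Let $h_N$ be a median of $H_N$.

First we bound $h_N$ from below. Define $s$ by $Ng_0(2s)^q=\frac12\log N$. The ball $D$ contains a number of order $N/\log N$ of disjoint balls of radius $2s$. Independently, and with probability at least $N^{-1/2}$, each of them contains exactly one point of $P_N$, at distance less than $s$ from its centre. So, with probability tending to one, some point of $P_N\cap D$ is at distance greater than $s$ from all the others. Since the method is postponing, this point is a block of $\theta(s)$. With probability tending to one, it is also at distance at least $1$ from some other point of $P_N\cap D$. Hence $h_N\geq s$ for large $N$, that is,
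\begin{equation}\label{Eq: log}
Nh_N^q\geq\frac{\log N}{2^{q+1}g_0}.
\end{equation}

Now suppose that the method orders the merges with error $\delta_n=o(1/\log n)$. Let $\varepsilon_N=6g_0^{-1}\max_{2N\leq n\leq4N}\delta_n$, and define $a,b$ by $a^q=2$ and $b^q=1+\varepsilon_N$. Consider the $1$-Lipschitz density
\[ f(x)=\frac2{3a^q}\,g\Big(\frac xa\Big)+\frac1{3b^q}\,g\Big(\frac{x-z}b\Big). \]
A Poisson process with intensity $3Nf\nu$ is the union of $aP_{2N}$ and $z+bP_N$, with $P_{2N}$ and $P_N$ independent. Take $z$ so large that the distance between the two supports exceeds $aH_{2N}$ and $bH_N$ with probability at least $1-1/N$. The method is postponing and scale invariant, so on this event the heights $aH_{2N}$ and $bH_N$ are unchanged in the union.

The merge height is $g_0/3$ for pairs in $aD$, and $g_0/(3+3\varepsilon_N)$ for pairs in $z+bD$. The difference is at least $g_0\varepsilon_N/6$. With probability tending to one, the process has between $2N$ and $4N$ points. Conditioning on this number, we obtain
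\[ \PP(aH_{2N}<bH_N)\to1. \]
By independence, $\PP(H_{2N}\geq h_{2N},\ H_N\leq h_N)\geq1/4$. Hence $ah_{2N}<bh_N$ for large $N$, that is,
\[ 2Nh_{2N}^q\leq(1+\varepsilon_N)\,Nh_N^q. \]
Along $N=2^i$ we have $\varepsilon_N=o(1/i)$. Multiplying these inequalities gives $Nh_N^q\leq i^{o(1)}$, which contradicts (\ref{Eq: log}).
\end{proof}

\section{Discussion}\label{S: discussion}

The information used in \cite{MP}, namely the Rips complexes of two blocks and a fixed integer, is enough to estimate the cluster tree at the optimal rate up to a power of $\log n$. By Theorem \ref{Th: delay}, ordering the merges with this accuracy requires giving up the inequality $u\geq u_{SL}$, or else locality or scale invariance. A postponing method has to wait for the largest gap in a cluster, and this gap depends on the number of points in the cluster as well as on its density.

The results have some limits. The constant $\alpha_0(Q)$ given by the proof is large, and we have not optimized it, the logarithmic factors or the running time. The method does not leave ultrametric inputs unchanged. We have treated only $\beta\leq1$. We have also used that $f$ is continuous and $M$ is geodesic, so that a growing ball passes through a sparse region before it meets another cluster. Thus the theorem does not cover densities which jump to zero, or the ambient distance on a general submanifold.

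It remains open whether one ordinal linkage function can serve for all dimensions at once, and whether a linkage-based method must lose some power of $\log n$.

\end{document}
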